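# Linear-Quadratic Mean-Field Games with Private Signals: Minimal Filter Order and Loss of Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic mean-field games with state- and control-dependent noise. Each agent sees the common noise only through private Brownian signals, with correlations $r_1,\dots,r_d\in[0,1]$. We determine how many state variables a linear decentralized strategy needs. Suppose that some $r_j$ lies in $(0,1)$, and let $\nu$ be the rank of the multiplicative group generated by the nonzero $r_j$. In every well-posed game, a linear filter of order $O((\log N)^{\nu/(\nu+1)})$ generates a symmetric $O(N^{-1/2})$-Nash equilibrium for $N$ agents. For algebraic correlations, and for almost all correlations, a scalar game shows that this order is optimal among linear filters. For the remaining correlations we also find the optimal order, in terms of Chebyshev numbers. We then give a necessary and sufficient Riccati condition for a game with observed common noise to stay uniformly well posed as private observation noise vanishes. The condition can fail. We exhibit a game that has a unique equilibrium on every horizon when the common noise is hidden or observed, but no square-integrable equilibrium when $T\ge12$ and $2/3\le r<1$.

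## 1 Introduction

Mean-field games (MFGs), founded by Lasry and Lions [12] and by Huang, Malhamé and Caines [8], replace a game among many agents by one control problem and a consistency condition. In the linear-quadratic (LQ) case the outcome is a strategy that an agent can actually run. Riccati equations are solved off line, and a linear filter of fixed order processes the agent's observations.

This programme has been pursued under several kinds of incomplete information. Şen and Caines [16] treat noisy observations of the individual state, and Li, Nie and Wu [14] treat partial information with controlled diffusion. Bensoussan, Feng and Huang [2] combine partial observation with common noise. Chen, Nie and Wu [5] allow a controlled diffusion when a public signal reveals the common noise. At the other extreme, Huang and Wang [7] hide the common noise completely. So do Li, Nie, Wang and Yan [13], who let the state and the control enter every diffusion coefficient. Their model is our starting point.

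Between the two extremes, each agent has its own noisy view of the common noise and must forecast the forecasts of the others, as in Townsend [18]. For linear models with additive shocks and exogenous ARMA signals, Huo and Takayama [10] show that finitely many state variables still suffice. This can fail for endogenous signals [4, 10]; see [1] for a continuous-time formulation. Nimark [15] approximates equilibria by keeping finitely many orders of beliefs. Our signals are exogenous, but our noise is multiplicative. We ask what becomes of the implementable strategy, and whether a small observation error is harmless.

The paper makes three contributions.

- We find the minimal order of a linear filter that generates a symmetric approximate equilibrium (Theorem 4.1). The upper bound holds in every well-posed game, and a scalar network security game attains it up to a constant factor, for every $r$. The answer depends on the arithmetic of the correlations. For $N$ agents, $r=(\frac12,\frac14)$ requires order $(\log N)^{1/2}$, while $r=(\frac12,\frac13)$ requires order $(\log N)^{2/3}$. We make no claim about nonlinear filters.
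- We decide when perfect observation of the common noise is a stable idealization (Theorem 5.1). An arbitrarily small observation error can destroy the equilibrium, even under the structural assumptions used in [13] for global solvability (Theorem 5.2).
- As a tool for both results, we show that well-posedness is equivalent to the solvability of a Riccati equation with dilated argument (Theorem 3.1). For $r=0$ this corrects the feedback formula of [13]; see Remark 3.1.

Several ingredients have known origins. The chaos calculus is classical [11]. Equivalences between uniform estimates and Riccati solvability appear in [9, 17]. Lower bounds through Hankel matrices come from realization theory [6], and the use of potential theory to approximate analytic functions is classical [21]. Sensitivity of static games to higher-order uncertainty is studied in [20].

Section 2 formulates the game. Section 3 derives the feedback strategies, Section 4 finds their minimal order, and Section 5 treats vanishing observation noise.

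## 2 LQ MFGs with Private Signals

Fix $T>0$ and $r\in[0,1]^d$, and put $\bar r_j=(1-r_j^2)^{1/2}$. Let $W_0,W_1,\dots$ be independent $d$-dimensional Brownian motions, where $W_0$ is the common noise. Agent $i$ observes only the Brownian motion
$$Y_i^j=r_jW_0^j+\bar r_jW_i^j,\qquad 1\le j\le d.$$
The information structure of [13] is $d=1$, $r=0$. The choice $d=2$, $r=(0,r_2)$ adds to it a private signal about a common noise.

Let $\iota$ run over the $2d$ labels $j$ and $0j$, and set $W_i^{0j}=W_0^j$. The state $x_i\in\mathbb R^n$ and the cost of agent $i$ are given by
$$dx_i=(Ax_i+Bu_i+\alpha x^{(N)})dt+\sum_\iota(C_\iota x_i+D_\iota u_i+\beta_\iota x^{(N)})dW_i^\iota,\qquad x_i(0)=x,\tag{2.1}$$
$$\mathcal J_i=\frac12\mathbb E\Big[\int_0^T\big(|x_i-Hx^{(N)}|_Q^2+|u_i|_R^2\big)dt+|x_i(T)-H_Tx^{(N)}(T)|_G^2\Big].\tag{2.2}$$
Here $x^{(N)}=N^{-1}\sum_ix_i$ and $|y|_Q^2=\langle Qy,y\rangle$. The cost in [13] has $H=I$ and $H_T=0$. Affine terms are covered by adding a constant coordinate to the state. We assume throughout:

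**(A1)** All coefficients are deterministic and continuous in time.

**(A2)** $Q,R,G$ are symmetric, with $Q\ge0$, $G\ge0$ and $R\ge\lambda_0I$ for some $\lambda_0>0$.

We drop the index $i$ for a representative agent. Let $\mathcal U$ be the space of square-integrable, $\mathcal F^Y$-progressive, $\mathbb R^k$-valued processes, with norm $\|\cdot\|$. Each $v\in\mathcal U$ is a functional of the path $Y$, so it defines a symmetric profile $u_i=v(Y_i)$. The letter $K$ denotes positive constants that may change from line to line. They never depend on $N$, on the controls, or on the order of a filter.

**Problem (I).** Find $v\in\mathcal U$ with a small Nash gap
$$\varepsilon_N(v)=\mathcal J_1(v,v_{-1})-\inf_{u\in\mathcal U}\mathcal J_1(u,v_{-1}),$$
where $v_{-1}$ means that all other agents use $v$.

For an $\mathcal F^{W_0}$-adapted process $m$, let $z$ and $J(u;m)$ be the state and cost obtained by replacing $x^{(N)}$ with $m$. Write $\mathcal E\xi=\mathbb E[\xi\mid W_0]$ and $\hat\xi=\mathbb E[\xi\mid Y]$. Both operations preserve adaptedness. By Picard iteration, every $u\in\mathcal U$ determines a unique pair $(z^u,m^u)$ with $m^u=\mathcal Ez^u$.

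**Problem (II).** Find an *equilibrium*, that is, $\bar u\in\mathcal U$ minimizing $J(\cdot\,;m^{\bar u})$.

### 2.1 Open-loop decentralized strategies

For $(z,m)=(z^u,m^u)$, consider the adjoint equation
$$-d\pi=\Big[A^\top\pi+\sum_\iota C_\iota^\top\pi_\iota+Q(z-Hm)\Big]dt-\sum_\iota\pi_\iota dW^\iota,\qquad\pi(T)=G(z-H_Tm)(T).\tag{2.3}$$
By Itô's formula, the gradient of $J(\cdot\,;m^u)$ at $u$ is
$$\mathcal G(u)=Ru+B^\top\hat\pi+\sum_\iota D_\iota^\top\hat\pi_\iota.\tag{2.4}$$
The cost is strictly convex, so the equilibria are exactly the zeros of $\mathcal G$.

Write $\mathcal G(u)=\mathcal Nu+\mathcal G(0)$, where $\mathcal N$ is the bounded linear map obtained for $x=0$. Let $\mathcal U_t$ consist of the controls that vanish before $t$, and let $\mathcal N_t=\mathbf 1_{[t,T]}\mathcal N|_{\mathcal U_t}$.

**Definition 2.1.** Let $\kappa(r)\in(0,\infty]$ be the least constant such that $\|u\|\le\kappa(r)\|\mathcal N_tu\|$ for all $t<T$ and $u\in\mathcal U_t$. The game is *well posed* if every $\mathcal N_t$ is invertible and $\kappa(r)<\infty$.

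In other words, freeze the controls before any time $t$ and add a term $\mathbb E\int_t^T\langle f,u\rangle$ to the cost. The remaining game must have a unique equilibrium, Lipschitz in $f$ uniformly in $t$.

### 2.2 $\varepsilon$-Nash equilibrium analysis

**Theorem 2.1.** *Suppose the game is well posed, with equilibrium $\bar u$. For all large $N$ and all $v\in\mathcal U$,*
$$K^{-1}\|v-\bar u\|^2-KN^{-1/2}\le\varepsilon_N(v)\le K\|v-\bar u\|^2+KN^{-1/2}.\tag{2.5}$$

**Proof.** Put $m=m^v$. Let agent 1 use $u$ while the others use $v$, and set $M=1+\|u\|^2+\|v\|^2$. Let $z_i$ be the limiting states with control $v(Y_i)$. Given $W_0$, they are i.i.d. with mean $m$. Hence their average satisfies $\mathbb E|z^{(N)}-m|^2\le KM/N$.

Gronwall's inequality applied to $N^{-1}\sum_i\mathbb E|x_i-z_i|^2$ now gives $\mathbb E|x^{(N)}-m|^2\le KM/N$. A second application gives the same bound for the mean-square difference between $x_1$ and the limiting state with data $(u,m)$. Therefore
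$$|\mathcal J_1(u,v_{-1})-J(u;m)|\le KMN^{-1/2}.$$
Both costs are at least $\lambda_0\|u\|^2/2$, and both are at most $K(1+\|v\|^2)$ at $u=v$. Their infima can thus be restricted to $\|u\|^2\le K(1+\|v\|^2)$. So $\varepsilon_N(v)$ differs from $J(v;m)-\inf J(\cdot\,;m)$ by at most $K(1+\|v\|^2)N^{-1/2}$.

The Hessian of $J(\cdot\,;m)$ lies between $\lambda_0$ and $K$. The limiting gap is therefore comparable to $\|\mathcal G(v)\|^2=\|\mathcal N(v-\bar u)\|^2$, and hence to $\|v-\bar u\|^2$. This gives (2.5) for large $N$. ∎

## 3 Feedback decentralized strategies

For a word $w=j_1\cdots j_l$ in the letters $1,\dots,d$, write $|w|=l$ and $r_w=r_{j_1}\cdots r_{j_l}$, with $r_\emptyset=1$. Let
$$\mathbb S=\{r_w: w\text{ a word}\}\subset[0,1].$$
Every square-integrable functional $\xi$ of $Y$ is an orthogonal sum of iterated integrals
$$\xi_w=\int_{t_1<\dots<t_l}f_w(t_1,\dots,t_l)\,dY^{j_1}(t_1)\cdots dY^{j_l}(t_l).$$
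For a bounded matrix function $\varphi$ on $\mathbb S$, define $\varphi(\Lambda)\xi=\sum_w\varphi(r_w)\xi_w$. This operator has norm at most $\sup|\varphi|$ and preserves adaptedness. Checking one word at a time gives
$$\varphi(\Lambda)\int h\,dY^j=\int\varphi(r_j\Lambda)h\,dY^j.\tag{3.1}$$
Linear forward and backward equations with such coefficients are uniquely solvable by Picard iteration, with the usual $L^2$ estimates.

For a functional $\chi$ of $W_0$, let $\chi^\sharp$ be the same functional of $Y$. Conditioning a stochastic integral on $Y$ replaces $dW_0^j$ by $r_jdY^j$ and $dW^j$ by $\bar r_jdY^j$. Conditioning on $W_0$ replaces $dY^j$ by $r_jdW_0^j$. Consequently
$$\hat\chi=\Lambda\chi^\sharp,\qquad(\mathcal E\xi)^\sharp=\Lambda\xi.\tag{3.2}$$
Thus $\Lambda^2\xi$ is an agent's estimate of the population average of $\xi$, and $\Lambda^{2i}\xi$ is its belief of order $i$.

Let $P_0$ solve the Lyapunov equation
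$$\dot P_0+P_0A+A^\top P_0+\sum_\iota C_\iota^\top P_0C_\iota+Q=0,\qquad P_0(T)=G.$$
Put $\tilde C_j=\bar r_jC_j+r_jC_{0j}$, and define $\tilde D_j,\tilde\beta_j$ likewise. Set
$$\begin{aligned}L&=P_0B+\sum_\iota C_\iota^\top P_0D_\iota,&M&=P_0\alpha+\sum_\iota C_\iota^\top P_0\beta_\iota-QH,\\R_0&=R+\sum_\iota D_\iota^\top P_0D_\iota,&F&=\sum_\iota D_\iota^\top P_0\beta_\iota.\end{aligned}$$
We use the following block matrices, which depend on $t$ and on a parameter $s$:
$$\mathbb A=\begin{pmatrix}A&s\alpha\\0&A+\alpha\end{pmatrix},\quad\mathbb B=\begin{pmatrix}B\\sB\end{pmatrix},\quad\mathbb C_j=\begin{pmatrix}\tilde C_j&s\tilde\beta_j\\0&C_{0j}+\beta_{0j}\end{pmatrix},\quad\mathbb D_j=\begin{pmatrix}\tilde D_j\\sD_{0j}\end{pmatrix},$$
$$\mathbb A^\circ=\operatorname{diag}(A^\top,A^\top),\quad\mathbb C_j^\circ=\operatorname{diag}(\tilde C_j^\top,C_{0j}^\top),\quad\mathbb M=\operatorname{diag}(0,M),$$
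$$\mathbb L=\begin{pmatrix}L\\0\end{pmatrix},\quad\mathbb F=(L^\top,\ sF),\quad\mathbb G=\operatorname{diag}(0,-GH_T).$$
Whenever such a matrix acts on a process, it is evaluated at $s=\Lambda$.

**Lemma 3.1.** *The process $X=(\hat z,m^\sharp)$ and the gradient satisfy*
$$\left\{\begin{aligned}dX&=(\mathbb AX+\mathbb Bu)dt+\sum_j(\mathbb C_jX+\mathbb D_ju)dY^j,\qquad X(0)=(x,x),\\-d\Psi&=\Big(\mathbb A^\circ\Psi+\sum_j\mathbb C_j^\circ Z_j+\mathbb MX+\mathbb Lu\Big)dt-\sum_jZ_jdY^j,\qquad\Psi(T)=\mathbb GX(T),\\\mathcal G(u)&=R_0u+\mathbb FX+\mathbb B^\top\Psi+\sum_j\mathbb D_j^\top Z_j.\end{aligned}\right.\tag{3.3}$$

**Proof.** For the first equation, condition the state equation on $Y$ and on $W_0$, and use (3.2). Next, solve the following equations in the filtrations of $Y$ and of $W_0$, respectively:
$$-d\phi=\Big(A^\top\phi+\sum_j\tilde C_j^\top\phi_j+Lu\Big)dt-\sum_j\phi_jdY^j,\qquad\phi(T)=0,$$
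$$-d\psi=\Big(A^\top\psi+\sum_jC_{0j}^\top\psi_j+Mm\Big)dt-\sum_j\psi_jdW_0^j,\qquad\psi(T)=-GH_Tm(T).$$
Itô's formula shows that (2.3) is solved by $\pi=P_0z+\phi+\psi$, with
$$\pi_j=P_0(C_jz+D_ju+\beta_jm)+\bar r_j\phi_j,\qquad\pi_{0j}=P_0(C_{0j}z+D_{0j}u+\beta_{0j}m)+r_j\phi_j+\psi_j.$$
Take $\Psi=(\phi,\psi^\sharp)$ and $Z_j=(\phi_j,\psi_j^\sharp)$. Substitute into (2.4) and use (3.2) again. ∎

For a function $P(t,s)\in\mathbb R^{2n\times2n}$, write $P^j=P(t,r_js)$ and
$$\Sigma=R_0+\sum_j\mathbb D_j^\top P^j\mathbb D_j,\quad U=\mathbb L+P\mathbb B+\sum_j\mathbb C_j^\circ P^j\mathbb D_j,\quad V=\mathbb F+\mathbb B^\top P+\sum_j\mathbb D_j^\top P^j\mathbb C_j,$$
$$\mathcal L[P]=\partial_tP+P\mathbb A+\mathbb A^\circ P+\sum_j\mathbb C_j^\circ P^j\mathbb C_j+\mathbb M.$$
Our Riccati equation is
$$\mathcal L[P]=U\Sigma^{-1}V,\qquad P(T,s)=\mathbb G.\tag{3.4}$$
Let $S$ be a subset of the closed unit disc that is stable under multiplication by each $r_j$. A *regular solution on $S$* is a solution $P\in C^1([0,T];\ell^\infty(S))$ for which $\Sigma^{-1}$ is bounded. We call $b$ a *bound* for $P$ if $|P|,|\Sigma^{-1}|\le b$.

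**Theorem 3.1.** *The following are equivalent:*

*(a) the game is well posed;*

*(b) $\kappa(r)<\infty$;*

*(c) equation (3.4) has a regular solution on $\mathbb S$.*

*In that case the equilibrium is $\bar u=\Theta(t,\Lambda)X$, where $\Theta=-\Sigma^{-1}V$. Moreover, $\kappa(r)$ and the least bound for $P$ control each other, uniformly in $r$.*

**Proof.** For any $C^1$ function $P$ with $P(T)=\mathbb G$, put
$$\eta=\Psi-PX,\qquad\zeta_j=Z_j-P^j(\mathbb C_jX+\mathbb D_ju).$$
By (3.1) and (3.3),
$$\begin{aligned}-d\eta&=\Big(\mathbb A^\circ\eta+\sum_j\mathbb C_j^\circ\zeta_j+\mathcal L[P]X+Uu\Big)dt-\sum_j\zeta_jdY^j,\qquad\eta(T)=0,\\\mathcal G(u)&=\Sigma u+VX+\mathbb B^\top\eta+\sum_j\mathbb D_j^\top\zeta_j.\end{aligned}\tag{3.5}$$

Assume (c), and consider the equation $\mathcal G(u)=f$ on $[t,T]$ with $X(t)$ given. By (3.4),
$$\mathcal L[P]X+Uu=U\Sigma^{-1}\Big(f-\mathbb B^\top\eta-\sum_j\mathbb D_j^\top\zeta_j\Big).$$
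So $(\eta,\zeta)$ solves a closed linear backward equation. The second line of (3.5) then expresses $u$ in terms of $X$, and the forward equation determines $X$. These steps are reversible. They give existence, uniqueness and an estimate that depends only on the bound for $P$. For $f=0$ we obtain $\eta=0$, $\zeta=0$ and $u=\Theta X$. This proves (a), and (a) implies (b).

Assume (b). Fix $s\in\mathbb S$ and $e\in\mathbb R^k$. For any $t>0$ there is a scalar $\mathcal F_t^Y$-measurable $\xi$ with $\mathbb E\xi^2=1$ and $\Lambda\xi=s\xi$.

First take $u=\xi e\mathbf 1_{[T-\epsilon,T]}$, and apply (3.5) with $P\equiv\mathbb G$. The processes $X,\eta,\zeta$ have norm $O(\epsilon)$ in $L^2([T-\epsilon,T]\times\Omega)$. Hence
$$\|\mathcal N_{T-\epsilon}u\|=\sqrt\epsilon\,|\Sigma(T,s)e|+o(\sqrt\epsilon),$$
and $|\Sigma(T,s)^{-1}|\le\kappa$. Thus (3.4), viewed as an ordinary differential equation in $\ell^\infty(\mathbb S)$, has a local regular solution.

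Suppose this solution exists on $[t,T]$, with $0<t<T$. Solve $\mathcal N_tu=\xi e\mathbf 1_{[t,t+\epsilon]}$ as above. The source in the backward equation has time-integrated $L^2$ norm $O(\epsilon)$, so $\eta$ and $\zeta$ have norm $O(\epsilon)$. Also $\sup\mathbb E|X|^2=O(\epsilon)$. The restriction of $u$ to $[t,t+\epsilon]$ therefore has norm $\sqrt\epsilon\,|\Sigma(t,s)^{-1}e|+o(\sqrt\epsilon)$. It follows that $|\Sigma(t,s)^{-1}|\le\kappa$.

Finally, start (3.3) from $X(t)=\xi y$, with $y\in\mathbb R^{2n}$, and use $u=\Theta X$. The gradient vanishes and $\Psi(t)=\xi P(t,s)y$. By linearity $\|\mathcal N_tu\|\le K|y|$, so $\|u\|\le K\kappa|y|$. The estimates for (3.3) then give $|P(t,s)y|\le K(1+\kappa)|y|$. Here $K$ depends on neither $P$, $t$ nor $r$. These bounds allow the solution to be continued to $[0,T]$. ∎

**Lemma 3.2.** *(i) A regular solution on $S$ is unique. It is Lipschitz in $s$, with a constant that depends on its bound but not on $r$.*

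*(ii) Suppose $\tilde P$ has bound $b$ and terminal value $\mathbb G$, and satisfies (3.4) up to a uniform error $\epsilon$. If $\epsilon$ is small in terms of $b$, there is a regular solution within $K(b)\epsilon$ of $\tilde P$. It is holomorphic in $s$ if $S$ is a disc and $\tilde P$ is holomorphic.*

**Proof.** The vector field in (3.4) is locally Lipschitz on $\ell^\infty(S)$ wherever $\Sigma^{-1}$ is bounded. It also preserves the closed subspace of bounded holomorphic functions. Gronwall's inequality and continuation give uniqueness and (ii). For the Lipschitz bound, apply Gronwall's inequality to $\sup_w|P(t,r_ws)-P(t,r_ws')|$. ∎

The next theorem gives well-posedness on arbitrary horizons.

**Theorem 3.2.** *Suppose $\alpha=\delta I$ for a constant $\delta$, and all $\beta_\iota=0$. Suppose $Q(I-H)$ and $G(I-H_T)$ have nonnegative symmetric parts. If $\delta=0$ or $r\in\{0,1\}^d$, then the game is well posed for every $T$.*

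**Proof.** Take $x=0$, $u\in\mathcal U_t$ and $(z,m)=(z^u,m^u)$. Let $\mathcal E_\theta$ integrate out the idiosyncratic increments on $[0,\theta]$, and set
$$\mathcal W_\sigma=I-\delta\int_0^\sigma e^{-\delta\theta}\mathcal E_\theta\,d\theta.$$
Each $\mathcal E_\theta$ is an orthogonal projection, and $\mathcal E\mathcal E_\theta=\mathcal E_\theta\mathcal E=\mathcal E$. Thus $\mathcal W_\sigma$ is self-adjoint, commutes with $\mathcal E$, and has spectrum between $1$ and $e^{-\delta T}$.

Put $u'(\sigma)=\mathcal W_\sigma u(\sigma)$ and $z'(\sigma)=\mathcal W_\sigma z(\sigma)$. Then $u'\in\mathcal U_t$. This is clear if $\delta=0$. For $r\in\{0,1\}^d$ it holds because $Y$ consists of coordinates of $(W_0,W)$.

After time $\theta$, the process $\mathcal E_\theta z$ starts from $m(\theta)$ and solves the state equation with data $(\mathcal E_\theta u,m)$. By stochastic Fubini, $z'$ solves the state equation with data $(u',0)$, since the boundary term $-\delta e^{-\delta\sigma}m$ cancels the mean-field drift. So $z'$ is the variation of the individual state in the direction $u'$, and
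$$\langle\mathcal N_tu,u'\rangle=\mathbb E\int_0^T\big(\langle Ru,u'\rangle+\langle Q(z-Hm),z'\rangle\big)d\sigma+\mathbb E\langle G(z-H_Tm)(T),z'(T)\rangle.$$
The orthogonal splitting $z=(z-m)+m$ shows that both state terms are nonnegative. Hence $\kappa(r)\le e^{|\delta|T}/\lambda_0$, and Theorem 3.1 applies. ∎

**Remark 3.1.** If $r\in\{0,1\}^d$, then $\mathbb S\subset\{0,1\}$ and (3.4) consists of at most two matrix equations. For $r=0$ the result differs from Theorem 3.1 in the arXiv version of [13].

For example, take $dx=u\,dt+x\,dW_0$, with $Q=H_T=0$ and $R=G=1$. The formula of [13] gives $u=-\hat z$. Equation (3.4) gives $u=-\Pi\hat z$, where $\dot\Pi=\Pi^2-e^{T-t}$ and $\Pi(T)=1$, so $\Pi\not\equiv1$. One can confirm this directly, because for deterministic $u$,
$$\mathbb Ez(T)^2=\hat z(T)^2+\int_0^Te^{T-t}\hat z(t)^2dt.$$
The ansatz in [13] is verified only after conditioning on the observations. That is not enough to identify the integrand of the hidden noise.

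## 4 Minimal order of decentralized strategies

**Definition 4.1.** A *linear filter of order $p$* is a control of the form
$$v=h(t)\xi,\qquad d\xi=F_0(t)\xi\,dt+\sum_jF_j(t)\xi\,dY^j,\qquad\xi(0)\in\mathbb R^p,$$
where $h,F_0,\dots,F_d$ are bounded measurable deterministic matrices.

The coefficients may be arbitrarily large. Affine filters are included at the price of one more coordinate. For a well-posed game we define two minimal orders.

- $p(\varepsilon)$ is the least order of a linear filter with $\|v-\bar u\|\le\varepsilon$.
- $p_N$ is the least order of a linear filter with $\varepsilon_N(v)\le K_0N^{-1/2}$. Here $K_0$ is any fixed constant at least twice the constant in (2.5).

Let
$$\nu=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\log r_j:r_j>0\}.$$
If $\nu=0$, then $\mathbb S\subset\{0,1\}$, and by (3.1) the equilibrium is itself a linear filter of order at most $4n$. For the rest of this section let $\nu\ge1$. Define the Chebyshev numbers of $\mathbb S$ and their inverse function:
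$$\tau_p=\min_{\substack{f\text{ monic}\\\deg f=p}}\ \sup_{s\in\mathbb S}|f(s)|,\qquad p^*(\varepsilon)=\min\{p\ge1:\tau_p\le\varepsilon\}.$$
We say that $r$ is *Diophantine* if $|r_w-r_{w'}|\ge e^{-K(|w|+|w'|)}$ whenever $r_w\ne r_{w'}$. This holds in each of the following cases.

- $\nu=1$, since the nonzero $r_j$ are then integer powers of one number.
- All $r_j$ are algebraic, by Liouville's inequality [19, §3.5].
- For almost every $r\in(0,1)^d$. Indeed, Borel–Cantelli gives $|\sum_ja_j\log r_j|\ge K^{-1}|a|^{-d}$ for all nonzero $a\in\mathbb Z^d$. In this case $\nu=d$.

The lower bound will be proved for a variant of the network security model of [13]. The security level of user $i$ is hit by proportional shocks. The user sees these shocks but cannot separate local incidents from network-wide attacks:
$$\begin{aligned}dx_i&=(ax_i+u_i)dt+cx_i\sum_jdY_i^j,\qquad x_i(0)=x,\\\mathcal J_i&=\frac12\mathbb E\Big[\int_0^T\big(q(x_i-x^{(N)})^2+u_i^2\big)dt+gx_i(T)^2\Big].\end{aligned}\tag{4.1}$$
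The constants satisfy $a\in\mathbb R$, $cx\ne0$, $q>0$ and $g\ge0$. By Theorem 3.2, this game is well posed for all $r$ and $T$.

**Theorem 4.1.** *Let $\nu\ge1$. The following hold for small $\varepsilon$ and large $N$.*

*(i) In every well-posed game, $p(\varepsilon)\le Kp^*(\varepsilon)$ and $p_N\le Kp^*(1/N)$.*

*(ii) In the game (4.1), $p(\varepsilon)\ge K^{-1}p^*(\varepsilon)$ and $p_N\ge K^{-1}p^*(1/N)$.*

*(iii) For every $r$,*
$$K^{-1}(\log1/\varepsilon)^{1/2}\le p^*(\varepsilon)\le K(\log1/\varepsilon)^{\nu/(\nu+1)}.$$
*If $r$ is Diophantine, then $p^*(\varepsilon)\asymp(\log1/\varepsilon)^{\nu/(\nu+1)}$. In that case $p_N\asymp(\log N)^{\nu/(\nu+1)}$ in the game (4.1).*

The proof is given at the end of the section.

### 4.1 Chebyshev numbers

Let $\rho=\max\{r_j:r_j<1\}$, so that $0<\rho<1$. The numbers $r_j\in(0,1)$ generate a group isomorphic to $\mathbb Z^\nu$. An element $s\ge e^{-L}$ of $\mathbb S$ is a product of at most $L/\log(1/\rho)$ of them. Hence
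$$\#(\mathbb S\cap[e^{-L},1])\le KL^\nu,\qquad L\ge1.\tag{4.2}$$
In particular, $\sum_{s\in\mathbb S}s<\infty$ and $\bar{\mathbb S}=\mathbb S\cup\{0\}$.

**Lemma 4.1.** *(i) $\tau_{p+p'}\le\tau_p\tau_{p'}$ and $\tau_1\le\frac12$.*

*(ii) $e^{-Kp^2}\le\tau_p\le e^{-p^{1+1/\nu}/K}$. If $r$ is Diophantine, then $\tau_p\ge e^{-Kp^{1+1/\nu}}$.*

*(iii) Some monic polynomial of degree $p$, with all zeros in $\bar{\mathbb S}$, is bounded on $\mathbb S$ by $2^p\tau_p$.*

*(iv) There are words $w_0,\dots,w_p$ of length at most $p$ such that the points $s_l=r_{w_l}$ satisfy $\prod_{i\ne l}|s_l-s_i|\ge K^{-p}\tau_p$ for every $l$.*

**Proof.** Part (i) is immediate.

For the upper bound in (ii) it suffices to treat large $p$. By (4.2), choose $L\asymp p^{1/\nu}$ so that $\mathbb S\cap[e^{-L},1]$ has at most $p/2$ points. Put one zero at each of them and the remaining zeros at $0$. The resulting polynomial is bounded on $\mathbb S$ by $e^{-Lp/2}$.

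For the lower bounds, suppose $p+1$ points of $\mathbb S$ have mutual distances at least $\eta$. The $p$-th divided difference of a monic polynomial of degree $p$ equals $1$, so $1\le(p+1)\eta^{-p}\tau_p$. The points $1,\rho,\dots,\rho^p$ give the first bound. In the Diophantine case, take products of $\nu$ multiplicatively independent $r_j$ with exponents at most $\lceil p^{1/\nu}\rceil$. There are at least $p+1$ such products, and $\eta\ge e^{-Kp^{1/\nu}}$.

For (iii), move each zero of an extremal polynomial to a nearest point of $\bar{\mathbb S}$. On $\mathbb S$, the modulus of each factor at most doubles.

For (iv), choose $s_0,\dots,s_p$ to maximize the modulus of the Vandermonde determinant in the finite set $\mathbb S'=\mathbb S\cap[\rho^p,1]$. Every point of $\mathbb S'$ comes from a word of length at most $p$. By maximality, $f_l(s)=\prod_{i\ne l}(s-s_i)$ attains its largest modulus on $\mathbb S'$ at $s_l$.

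Now interpolate $f_l$ at $1,\rho,\dots,\rho^p$. For $0\le s\le\rho^p$, every factor $|s-\rho^i|/|\rho^{i'}-\rho^i|$ in the Lagrange formula is at most $(1-\rho)^{-1}$. Hence
$$\tau_p\le\sup_{\mathbb S}|f_l|\le(p+1)(1-\rho)^{-p}|f_l(s_l)|.\qquad∎$$

### 4.2 Construction of the filter

**Proposition 4.1.** *In a well-posed game there is, for each $p\ge1$, a linear filter of order $2np$ with $\|v-\bar u\|\le K^p\tau_p$.*

**Proof.** *Step 1: holomorphic coefficients.* By Lemma 3.2(i), $P$ extends to $s=0$, and $P(\cdot,0)$ solves (3.4) at that point. Regard $P(\cdot,0)$ as a function constant in $s$. On the disc $\mathbb O=\{|s|<\epsilon\}$ it solves (3.4) up to $O(\epsilon)$. Choose a small $\epsilon\notin\mathbb S$. Lemma 3.2(ii) gives a holomorphic regular solution on $\mathbb O$. By uniqueness it agrees with $P$ on $\mathbb O\cap\mathbb S$.

Let $\mathcal B$ be the space of bounded row-vector functions on $\mathbb O\cup\mathbb S$ that are holomorphic on $\mathbb O$ and real on $\mathbb S$, with the supremum norm. Put $Y^0(t)=t$ and define
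$$\mathcal C_{0,t}\varphi=\varphi\,(\mathbb A+\mathbb B\Theta),\qquad(\mathcal C_{j,t}\varphi)(s)=\varphi(r_js)\,(\mathbb C_j+\mathbb D_j\Theta)(t,s).$$
These operators are uniformly bounded on $\mathcal B$. By (3.1), the equilibrium process satisfies
$$d\big(\varphi(\Lambda)X\big)=\sum_{j=0}^d(\mathcal C_{j,t}\varphi)(\Lambda)X\,dY^j.\tag{4.3}$$

*Step 2: a stable projection.* Let $\mathcal H$ be the weighted $\ell^2$ space of row-vector functions on $\mathbb S$. Each $s>0$ has weight $s$, and $0$ has weight $1$ if $0\in\mathbb S$. The total weight is finite, so restriction maps $\mathcal B$ boundedly into $\mathcal H$.

Dilation by $r_j>0$ has norm at most $r_j^{-1/2}$ on $\mathcal H$. Dilation by $r_j=0$ is bounded because the total weight is finite. So the $\mathcal C_{j,t}$ are uniformly bounded on $\mathcal H$ as well, and $|\varphi(1)|\le\|\varphi\|_{\mathcal H}$.

Let $\mathcal P$ be the orthogonal projection of $\mathcal H$ onto the polynomials of degree less than $p$. Its range has dimension $2np$. We claim that
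$$\|(1-\mathcal P)\varphi\|_{\mathcal H}\le K^p\tau_p\|\varphi\|_{\mathcal B}.\tag{4.4}$$
Extend $\varphi$ by constants to small disjoint discs around the finitely many points of $\mathbb S\setminus\mathbb O$. Let $f$ be the polynomial from Lemma 4.1(iii). The polynomial interpolating $\varphi$ at the zeros of $f$, counted with multiplicity, has error
$$\frac1{2\pi\mathrm i}\oint\frac{f(s)\,\varphi(y)}{f(y)\,(y-s)}\,dy.$$
The contour is a fixed union of circles at positive distance from $\bar{\mathbb S}$, so $|f(y)|\ge K^{-p}$ on it. This proves (4.4).

*Step 3: the filter.* Define a random linear form $\xi_t$ on the range of $\mathcal P$ by
$$d\xi_t(\varphi)=\sum_{j=0}^d\xi_t(\mathcal P\mathcal C_{j,t}\varphi)\,dY^j,\qquad\xi_0(\varphi)=\varphi(1)X(0).$$
Put $v(t)=\xi_t(\mathcal P\Theta_t)$, row by row, where $\Theta_t=\Theta(t,\cdot)$. This is a linear filter of order $2np$.

Iterating (4.3) expands $\bar u(t)$ into integrals over $t_1<\dots<t_l<t$ against $dY^{j_1}\cdots dY^{j_l}$, with $0\le j_i\le d$. The kernels are
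$$(\mathcal C_{j_1,t_1}\cdots\mathcal C_{j_l,t_l}\Theta_t)(1)\,X(0).$$
The expansion of $v(t)$ is the same, with $\mathcal P$ inserted before each of the $l+1$ factors.

Telescope the difference of the two kernels. Each of the $l+1$ terms contains one factor $1-\mathcal P$. Estimate the operators to its right in $\mathcal B$ and those to its left in $\mathcal H$. By (4.4), the kernels differ by at most $K^{l+1}K^p\tau_p$.

An $l$-fold integral with kernel bounded by $1$ has $L^2$ norm at most $K^l/\sqrt{l!}$. Summing over $l$ and over the $(d+1)^l$ choices of indices proves the proposition. ∎

### 4.3 Lower bound in the network security model

Throughout this subsection we consider (4.1), and we put $t_*=T/2$. The first lemma shows that beliefs of every order enter the equilibrium with positive weight.

**Lemma 4.2.** *The equilibrium is $\bar u=-\Pi(t,\Lambda)z$, where*
$$\Pi(t,s)=\gamma_0(t)-\sum_{i\ge1}\gamma_i(t)s^{2i},\qquad\gamma_i(t_*)\ge e^{-Ki\log(i+1)}\quad(i\ge1).$$
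*The map $t\mapsto\Pi(t,\cdot)\in C[0,1]$ is real-analytic.*

**Proof.** Consider the equation
$$\partial_t\Pi+2a\Pi+c^2\sum_j\Pi(t,r_js)+q(1-s^2)-\Pi^2=0,\qquad\Pi(T,s)=g.\tag{4.5}$$
It is a polynomial differential equation in the Banach algebra of absolutely summable power series in $s^2$. It therefore has a local solution, analytic in $t$. The coefficients of this solution satisfy
$$-\dot\gamma_0=(2a+dc^2)\gamma_0+q-\gamma_0^2,\qquad\gamma_0(T)=g,$$
$$-\dot\gamma_i=\Big(2a+c^2\sum_jr_j^{2i}-2\gamma_0\Big)\gamma_i+q\mathbf 1_{i=1}+\sum_{0<l<i}\gamma_l\gamma_{i-l},\qquad\gamma_i(T)=0.$$
So $\gamma_0$ is nonnegative and bounded, and $\gamma_i\ge0$ by induction.

Treat $2a-\Pi$ in (4.5) as a given coefficient. Variation of constants then turns (4.5) into a linear Volterra equation with nonnegative kernel and data for $s\in[0,1]$. Hence $\Pi\ge0$ there. At $s=1$ this gives $\sum_{i\ge1}\gamma_i\le\gamma_0$, so the solution is global.

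We also have $\gamma_1(t)\ge K^{-1}(T-t)$ and $\gamma_i(t)\ge K^{-1}\int_t^T\gamma_1\gamma_{i-1}$ for $i\ge2$. By induction,
$$\gamma_i(t)\ge K^{-i}(T-t)^{2i-1}/(2i-1)!!\,,$$
which gives the stated bound.

Finally, let $u=-\Pi(t,\Lambda)z$. The state $z$ is $\mathcal F^Y$-adapted, and $\hat m=\Lambda^2z$. Conditioning (2.3) on $Y$ gives
$$-d\hat\pi=\Big(a\hat\pi+c\sum_jZ_j+q(1-\Lambda^2)z\Big)dt-\sum_jZ_jdY^j,\qquad\hat\pi(T)=gz(T).$$
By (3.1) and (4.5), this equation is solved by $\hat\pi=\Pi(t,\Lambda)z$ and $Z_j=c\Pi(t,r_j\Lambda)z$. Thus $\mathcal G(u)=u+\hat\pi=0$. ∎

**Proposition 4.2.** *There is $p_0$ such that, for $p\ge p_0$, every linear filter of order $p$ satisfies $\|v-\bar u\|\ge\tau_{p+1}^5$.*

**Proof.** Put $\varepsilon=\|v-\bar u\|$, and let $\xi$ be the state of the filter.

*Step 1: a part of the past that the filter forgets.* The chaos components of $z$ satisfy
$$dz_{wj}=\big(a-\Pi(t,r_{wj})\big)z_{wj}\,dt+cz_w\,dY^j.$$
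The kernel of $z_w(t_*)$ is therefore $xc^{|w|}$ times the exponential of a uniformly bounded quantity. Hence $\mathbb Ez_w(t_*)^2\ge K^{-|w|-1}/|w|!$.

Take words $w_0,\dots,w_{p+1}$ and points $s_l=r_{w_l}$ from Lemma 4.1(iv), with $p+1$ in place of $p$. For $\mu\in\mathbb R^{p+2}$, put
$$\chi=\sum_l\mu_l\,\frac{z_{w_l}(t_*)}{\mathbb Ez_{w_l}(t_*)^2}.$$
The conditions $\sum_l\mu_l=0$ and $\mathbb E[\chi\,\xi(t_*)]=0$ are $p+1$ linear equations. Choose a solution with $\sum_l|\mu_l|=1$. Then $\mathbb E\chi^2\le e^{Kp\log p}$.

*Step 2: testing against the future.* Let $w=j_1\cdots j_h$ be one of the chosen words. Let $I_w(t)$ be the iterated integral of $1$ along $w$ over $[t_*,t]$, and set
$$\Phi_w(t)=\mathbb E[\bar u(t)\,\chi\,I_w(t)].$$
The variable $v(t)$ is $\xi(t_*)$ multiplied by a random row vector. That vector and $I_w(t)$ are jointly independent of $\mathcal F_{t_*}^Y$. So $\mathbb E[v(t)\chi I_w(t)]=0$, and the Cauchy–Schwarz inequality gives
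$$\|\Phi_w\|_{L^2(t_*,T)}\le e^{Kp\log p}\varepsilon.\tag{4.6}$$

The chaos kernels of $z$ factorize at $t_*$. With $t_0=t_*$ and $t_{h+1}=t$, this yields
$$\Phi_w(t)=-c^h\sum_l\mu_l\,\Pi(t,s_lr_w)\int_{t_*<t_1<\dots<t_h<t}\exp\Big(\sum_{i=0}^h\int_{t_i}^{t_{i+1}}\big(a-\Pi(\theta,s_lr_{j_1\cdots j_i})\big)d\theta\Big)dt_1\cdots dt_h.$$
By Lemma 4.2, $\Phi_w$ extends holomorphically to a neighbourhood of a disc $|t-t_*|\le2\epsilon$, with $\epsilon<T/2$, and is bounded there by $K$. Neither $\epsilon$ nor $K$ depends on $p$, $\mu$ or $w$. Moreover,
$$\Phi_w^{(h)}(t_*)=-c^h\sum_l\mu_l\,\Pi(t_*,s_lr_w).\tag{4.7}$$

Let $f$ be the Taylor polynomial of $\Phi_w$ at $t_*$ of degree $n_0=p^3$. On $J=[t_*,t_*+\epsilon]$ it differs from $\Phi_w$ by at most $K2^{-p^3}$. Polynomials of degree at most $n_0$ satisfy
$$\|f'\|_{L^\infty(J)}\le2n_0^2\epsilon^{-1}\|f\|_{L^\infty(J)},\qquad\|f\|_{L^\infty(J)}\le(n_0+1)\epsilon^{-1/2}\|f\|_{L^2(J)}.$$
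The first is Markov's inequality [3], and the second follows from the Legendre expansion. Since $h\le p+1$, (4.6) and (4.7) give
$$\Big|\sum_l\mu_l\,\Pi(t_*,s_ls_{l'})\Big|\le e^{Kp\log p}\big(\varepsilon+2^{-p^3}\big),\qquad0\le l'\le p+1.\tag{4.8}$$

*Step 3: positivity.* Put $\mathfrak m_i=\sum_l\mu_ls_l^{2i}$, so that $\mathfrak m_0=0$. Multiply the sums in (4.8) by $-\mu_{l'}$ and add them. Lemma 4.2 gives
$$\sum_{i\ge1}\gamma_i(t_*)\,\mathfrak m_i^2\le e^{Kp\log p}\big(\varepsilon+2^{-p^3}\big).$$
The coefficients of the polynomial $\prod_{l'\ne l}(y-s_{l'}^2)$ have absolute sum at most $2^{p+1}$. Pairing this polynomial with $\mu$ gives
$$|\mu_l|\prod_{l'\ne l}|s_l^2-s_{l'}^2|\le2^{p+1}\max_{1\le i\le p+1}|\mathfrak m_i|.$$
We have $|s^2-s'^2|\ge|s-s'|^2$ for $s,s'\ge0$. Lemma 4.1(iv) therefore shows that the maximum is at least $K^{-p}\tau_{p+1}^2$. The lower bound on $\gamma_i(t_*)$ now yields
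$$\tau_{p+1}^4\le e^{Kp\log p}\big(\varepsilon+2^{-p^3}\big).$$
By Lemma 4.1(ii), the term $2^{-p^3}$ can be absorbed, and $\tau_{p+1}=o(e^{-Kp\log p})$. The proposition follows. ∎

**Proof of Theorem 4.1.** Part (iii) follows from Lemma 4.1(ii), together with (i) and (ii) for its last assertion. By Lemma 4.1(i), $p^*(\varepsilon^l)\le lp^*(\varepsilon)$ for every integer $l\ge1$.

For large $p$, the error in Proposition 4.1 is at most $\tau_p^{1/2}$. Taking $p=2p^*(\varepsilon)$ gives $p(\varepsilon)\le4np^*(\varepsilon)$.

In the game (4.1), put $p=\max(p(\varepsilon),p_0)$, adding idle coordinates to the filter if necessary. Proposition 4.2 gives $\varepsilon\ge\tau_{p+1}^5\ge\tau_{5(p+1)}$. Hence $p^*(\varepsilon)\le5(p+1)$.

Finally, Theorem 2.1 gives $p(N^{-1/5})\le p_N\le p(N^{-1/4})$ for large $N$. This transfers both bounds to $p_N$. ∎

## 5 Vanishing observation noise

Keep the coefficients in (2.1)–(2.2) fixed, and vary only $r$. For $r^*\in\{0,1\}^d$, the game uses (3.4) only at $s\in\{0,1\}$. The equation nevertheless makes sense at every $s\in[0,1]$. There it is an ordinary matrix Riccati equation, coupled only to $P(\cdot,0)$. These additional equations decide whether the game is stable under observation errors.

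**Theorem 5.1.** *Let $r^{(l)}\to r^*\in\{0,1\}^d$, with $r_1^{(l)}<1=r_1^*$ for all $l$.*

*(i) Suppose (3.4), with $r=r^*$, has a regular solution on $[0,1]$. Then the games with $r^{(l)}$ are well posed for large $l$, and $\limsup\kappa(r^{(l)})<\infty$. Their equilibria converge in $\mathcal U$, as functionals of the observation path, to the equilibrium at $r^*$.*

*(ii) If there is no such solution, then $\kappa(r^{(l)})\to\infty$.*

**Proof.** (i) The given solution is Lipschitz in $s$ by Lemma 3.2(i). It therefore solves the equation for $r^{(l)}$ up to an error that tends to zero. Lemma 3.2(ii) and Theorem 3.1 give uniform well-posedness.

On each chaos, the coefficient operators in (3.3) converge as $l\to\infty$. They are uniformly bounded, so they converge strongly. Hence $\mathcal G_{r^{(l)}}(\bar u^*)\to\mathcal G_{r^*}(\bar u^*)=0$, and
$$\|\bar u^{(l)}-\bar u^*\|\le\kappa(r^{(l)})\,\|\mathcal G_{r^{(l)}}(\bar u^*)\|\to0.$$

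(ii) Suppose $\kappa(r^{(l)})$ is bounded along a subsequence. By Theorem 3.1, the solutions $P^{(l)}$ have a common bound. By Lemma 3.2(i) and the equation, they are uniformly Lipschitz in $(t,s)$. Extend them entrywise to uniformly Lipschitz functions on $[0,T]\times[0,1]$, and extract a uniform limit.

The powers of $r_1^{(l)}$ become dense in $[0,1]$. We can therefore pass to the limit in the integral form of (3.4) at every $s$, and the bound on $\Sigma^{-1}$ persists. The limit is a regular solution on $[0,1]$ for $r^*$, which is a contradiction. ∎

The second alternative does occur, and the equilibrium can disappear altogether. Take $d=k=1$ and $n=3$. Superscripts now denote coordinates of the state. Consider
$$\begin{aligned}dx_i^1&=(u_i+2x^{(N),1})\,dt,\\dx_i^2&=(-x_i^2+u_i+2x^{(N),2})\,dt+x_i^3\,dW_0,\\dx_i^3&=(-2x_i^3+2x^{(N),3})\,dt+x_i^3\,dW_0,\qquad x_i(0)=(0,0,1),\\\mathcal J_i&=\frac12\mathbb E\Big[\int_0^T\big(|x_i^1-x^{(N),1}|^2+|u_i|^2\big)dt+|x_i^2(T)|^2\Big].\end{aligned}\tag{5.1}$$
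Here $\alpha=2I$, $\beta_\iota=D_\iota=0$, $H=I$ and $H_T=0$. These coefficients satisfy the assumptions of [13, Theorem 3.3].

**Theorem 5.2.** *For $r=0$ and $r=1$, the game (5.1) is well posed on every horizon. For each $r\in(0,1)$, it has no equilibrium in $\mathcal U$ once $T$ is large enough. If $T\ge12$, it has no equilibrium for any $r\in[\frac23,1)$.*

**Proof.** The first assertion is Theorem 3.2. Let $r\in(0,1)$, and suppose that $u$ is an equilibrium. Then $z^3=m^3=e^{W_0(t)-t/2}$, and all chaos kernels of this process equal $1$. The first-order condition reads
$$u(t)+\mathbb E\Big[\int_t^T(z^1-m^1)\,d\theta+e^{-(T-t)}z^2(T)\ \Big|\ \mathcal F_t^Y\Big]=0.$$
Solving the equations for $z-m$ and $m$, and using (3.2), we find
$$\hat z^1(t)-\hat m^1(t)=\int_0^t(1-\Lambda^2)u\,d\theta,$$
$$\hat z^2(T)=\int_0^T\big[e^{-(T-t)}(1-\Lambda^2)+e^{T-t}\Lambda^2\big]u\,dt+\mathbb E\Big[\int_0^Te^{T-t}m^3\,dW_0\ \Big|\ Y\Big].$$

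Fix a chaos order $l\ge1$ and times $t_1<\dots<t_l$. Put
$$\lambda=r^{2l},\qquad\omega=\sqrt{1-\lambda},\qquad\sigma=T-t_l.$$
Let $\chi=\chi(t_1,\dots,t_l)$ be the kernel of $\hat z^2(T)$. For almost every choice of the times, the first-order condition says that the kernel of $u(T-\theta)$ equals $-\chi\,y(\theta)$ for $0<\theta<\sigma$, where
$$y(\theta)+\omega^2\int_0^\sigma\min(\theta,\theta')\,y(\theta')\,d\theta'=e^{-\theta}.\tag{5.2}$$
The integral operator in (5.2) is nonnegative, so $y$ is unique and $\|y\|_{L^2}\le\|e^{-\theta}\|_{L^2}$. The formula for $\hat z^2(T)$ becomes
$$\chi\,\Delta(\sigma)=r^le^\sigma,\qquad\Delta(\sigma)=1+\int_0^\sigma\big(\omega^2e^{-\theta}+\lambda e^\theta\big)y(\theta)\,d\theta.\tag{5.3}$$

Equation (5.2) is equivalent to $y''-\omega^2y=e^{-\theta}$ with $y(0)=1$ and $y'(\sigma)=-e^{-\sigma}$. Its solution is given by
$$\lambda y(\theta)=e^{-\theta}-\omega^2\,\frac{\cosh\omega(\sigma-\theta)-\omega^{-1}e^{-\sigma}\sinh\omega\theta}{\cosh\omega\sigma}.$$
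Thus $\Delta$ is smooth, and $\Delta(0)=1$. The fraction is at least $e^{-\omega\theta}-\omega^{-1}e^{-\sigma}$, and $\int_0^\sigma e^{-\theta}y\,d\theta\le\frac12$. Therefore
$$\Delta(\sigma)\le\frac52+\sigma-\omega^2\int_0^\sigma e^{(1-\omega)\theta}d\theta.\tag{5.4}$$
Since $0<\omega<1$, the right side tends to $-\infty$. So $\Delta$ has a zero $\sigma_0>0$.

If $T>\sigma_0$, then (5.3) gives $|\chi|\ge K^{-1}|t_l-(T-\sigma_0)|^{-1}$ for $t_l$ near $T-\sigma_0$. This kernel is not square integrable, which is a contradiction. Taking $l=1$ proves the second assertion.

Finally, let $\frac23\le r<1$. The first power $r^{2l}$ that is at most $\frac34$ is at least $\frac7{16}$. For this $l$ we have $\frac12\le\omega\le\frac34$, and (5.4) gives
$$\Delta(12)\le\frac{29}2-(e^3-1)<0.$$
Hence we can take $\sigma_0<12$, which proves the last assertion. ∎

**Remark 5.1.** As $r\uparrow1$, the order $l$ used in the last step tends to infinity. An agent's estimate of the average then damps each fixed chaos only slightly, but it still damps sufficiently high chaoses by a fixed factor. Multiplicative noise excites all of them. This is why the whole interval $[0,1]$ appears in Theorem 5.1.

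## References

[1] S. Babichenko, Forecasting and manipulating the forecasts of others, arXiv:2603.12140, 2026.

[2] A. Bensoussan, X. Feng and J. Huang, Linear-quadratic-Gaussian mean-field-game with partial observation and common noise, *Math. Control Relat. Fields* 11 (2021).

[3] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[4] R. Chahrour and K. Jurado, Revisiting the forecasts of others, working paper, 2024.

[5] T. Chen, T. Nie and Z. Wu, Indefinite linear-quadratic partially observed mean-field game, arXiv:2508.01568, 2025.

[6] M. Fliess, Matrices de Hankel, *J. Math. Pures Appl.* 53 (1974).

[7] J. Huang and S. Wang, Dynamic optimization of large-population systems with partial information, *J. Optim. Theory Appl.* 168 (2016).

[8] M. Huang, R. P. Malhamé and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle, *Commun. Inf. Syst.* 6 (2006).

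[9] M. Huang and M. Zhou, Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach, *IEEE Trans. Automat. Control* 65 (2020).

[10] Z. Huo and N. Takayama, Rational expectations models with higher-order beliefs, *Rev. Econ. Stud.*, published online 2024.

[11] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[12] J.-M. Lasry and P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007).

[13] M. Li, T. Nie, S. Wang and K. Yan, Incomplete information linear-quadratic mean-field games and related Riccati equations, arXiv:2307.01005, 2023.

[14] M. Li, T. Nie and Z. Wu, Linear-quadratic large-population problem with partial information: Hamiltonian approach and Riccati approach, arXiv:2203.10481, 2022.

[15] K. Nimark, Dynamic higher order expectations, working paper, 2017.

[16] N. Şen and P. E. Caines, Mean field game theory for agents with individual-state partial observations, arXiv:1708.07171, 2017.

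[17] J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, *SIAM J. Control Optim.* 54 (2016).

[18] R. M. Townsend, Forecasting the forecasts of others, *J. Polit. Econ.* 91 (1983).

[19] M. Waldschmidt, *Diophantine Approximation on Linear Algebraic Groups*, Springer, 2000.

[20] J. Weinstein and M. Yildiz, Impact of higher-order uncertainty, *Games Econ. Behav.* 60 (2007).

[21] H. Widom, Rational approximation and $n$-dimensional diameter, *J. Approx. Theory* 5 (1972).
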